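\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Ld}{\mathcal L}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The regularized leader without symmetry]
{The price of following the regularized leader\\ in online linear games without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online linear optimization over centrally symmetric sets, follow-the-regularized-leader with a suitable regularizer attains the minimax regret rate up to an absolute constant. Gatmiry, Schneider and Jegelka left open the extension to general convex sets. We show that it is false already in dimension three, even if the regularizer may change from round to round. We also find the order of the loss. For $d\ge 3$ and horizons $T\ge 2^{d+1}$, the largest ratio of the regret of the best regularized leader to the minimax regret in $\R^d$ equals $d\ln T/\ln\ln T$ up to absolute constants.
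\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:1}
An online linear game is specified by two nonempty convex compact sets $K,Z\subset\R^d$. In round $t=1,\dots,T$ a learner chooses $w_t\in K$, then observes $z_t\in Z$ and gains $\langle w_t,z_t\rangle$. In the language of losses, the loss set is $-Z$. Put
$$x_t=z_1+\dots+z_t,\qquad H(x)=\max_{w\in K}\langle w,x\rangle .$$
The regret of the learner is $H(x_T)-\sum_{t=1}^T\langle w_t,z_t\rangle$. The \emph{minimax regret} $\V_T(K,Z)$ is the least bound on this quantity that a strategy can guarantee for all sequences.

The standard strategy is \emph{follow-the-regularized-leader} (FTRL). It plays $w_t=w(x_{t-1})$, where
\begin{equation}\label{1.1}
w(x)\in\arg\max_{w\in K}\{\langle w,x\rangle-\psi(w)\}.
\end{equation}
We allow any lower semicontinuous regularizer $\psi:K\to\R\cup\{+\infty\}$ which is finite somewhere, and call any selection \eqref{1.1} a \emph{leader map}. The learning rate is included in $\psi$. Let $\Ld_T(K,Z)$ be the infimum of the worst-case regret over all leader maps, so that $\psi$ may be tailored to $K$, $Z$ and $T$. Let $\Ld^*_T(K,Z)$ be the same infimum when a separate leader map, fixed in advance, is used in each round. Clearly,
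$$\V_T\le\Ld_T^*\le\Ld_T .$$

One would like to know whether anything is lost by considering FTRL only. For centrally symmetric $K$ and $Z$, Srebro, Sridharan and Tewari \cite{SST11} proved that the optimal rate is attained up to a logarithmic factor. Gatmiry, Schneider and Jegelka \cite{GSJ24} removed the logarithm: for such sets
\begin{equation}\label{1.2}
\limsup_{T\to\infty}\frac{\Ld_T(K,Z)}{\sqrt T}\le C\limsup_{T\to\infty}\frac{\V_T(K,Z)}{\sqrt T}
\end{equation}
with an absolute constant $C$. The extension to general action and loss sets is posed as an open direction in \cite[Section 1.1]{GSJ24}.

Symmetry is a real restriction. It excludes probability forecasting with a proper scoring rule, where $Z$ is the simplex of outcomes and $K$ consists of score vectors. Nor can one simply pass to $\conv(Z\cup -Z)$, since this may raise the minimax regret from $\ln T$ to $\sqrt T$, as happens for curved action sets (see \cite{HLGS17}).

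We show that \eqref{1.2} fails in $\R^3$ for every constant $C$, and we measure the failure. Denote by $\rho(d,T)$ the least number such that
$$\Ld_T(K,Z)\le\rho(d,T)\,\V_T(K,Z)$$
for all convex compact $K,Z\subset\R^d$. We will see that
\begin{equation}\label{1.3}
c\,\frac{d\ln T}{\ln\ln T}\le\rho(d,T)\le C\,\frac{d\ln T}{\ln\ln T},\qquad d\ge3,\quad T\ge 2^{d+1},
\end{equation}
and that the same is true with $\Ld_T^*$ in place of $\Ld_T$.

The reason for the gap is the following. By minimax duality \cite{AABR09}, the value $\V_T$ is attained by a random adversary whose conditional means are known to the learner. If $H$ is curved, a change of the mean is expensive for this adversary. It is therefore confined to the covariances compatible with one mean. A regularized leader gains nothing from a change of the mean, and it pays anew at every place the sequence visits. A related effect is known for the logarithmic loss, where plug-in prediction in an exponential family can be suboptimal and is repaired by ``flattening'' the leader \cite{KGR10}. There the repaired prediction leaves the model, while here all strategies use the same convex set $K$.

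The counterexamples are given in Theorem \ref{th:1}. In Section \ref{sec:3} we construct, for an arbitrary game, a regularizer attaining the upper bound in \eqref{1.3}. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $|\cdot|$, $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.

\section{The main result}\label{sec:2}
We begin with three elementary facts. First, $\V_T=U_T(0)$, where
\begin{equation}\label{2.1}
U_0=H,\qquad U_{n+1}(y)=\min_{w\in K}\max_{z\in Z}\{U_n(y+z)-\langle w,z\rangle\}.
\end{equation}
By induction the inner maximum is jointly convex in $(y,w)$, so every $U_n$ is convex.

Second, adding the origin to $Z$ does not change the value:
\begin{equation}\label{2.2}
\V_T(K,\conv(Z\cup\{0\}))=\V_T(K,Z).
\end{equation}
Indeed, by the convexity of $U_n$ it is enough to consider the set $Z\cup\{0\}$. Let the learner skip the zero rounds and otherwise follow an optimal strategy for $Z$. Its regret after $n\le T$ rounds, $n\ge1$, is at most $\V_T(K,Z)$, because continuing with the constant vector $x_n/n\in Z$ cannot decrease the regret. Constant sequences also show that $\V_T\ge0$, which covers $n=0$.

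Third, a map $w:\R^d\to K$ is a leader map if and only if $w(x)\in\partial\Phi(x)$ for all $x$, where $\Phi$ is a finite convex function. The \emph{potential} $\Phi$ and the regularizer are obtained from each other by conjugation. In particular, an average of leader maps is a leader map. Put
$$D_\Phi(x,z)=\Phi(x+z)-\Phi(x)-\langle w(x),z\rangle .$$
The regret of $w$ on $z_1,\dots,z_T$ equals
\begin{equation}\label{2.3}
\bigl[H(x_T)-\Phi(x_T)+\Phi(0)\bigr]+\sum_{t=1}^T D_\Phi(x_{t-1},z_t)
\end{equation}
(see \cite{ALST14}). Since $\Phi(x)-\Phi(0)\le\langle w(x),x\rangle\le H(x)$, all terms of \eqref{2.3} are non-negative (cf. \cite{GM16}).

\begin{thm}\label{th:1}
Let $d\ge3$ and $Z=\{z\in\R^d_+:|z|_1\le1\}$.
\begin{itemize}
\item[(i)] For every $A>0$ there is a convex compact set $K\subset\R^d$ such that
$$\limsup_{T\to\infty}\frac{\V_T(K,Z)}{\sqrt T}\le1,\qquad\liminf_{T\to\infty}\frac{\Ld^*_T(K,Z)}{\sqrt T}\ge A.$$
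\item[(ii)] For every $T\ge d^{40}$ there is a convex compact set $K\subset\R^d$ such that
$$\Ld_T^*(K,Z)\ge c\,\frac{d\ln T}{\ln(d\ln T)}\,\V_T(K,Z)>0.$$
\item[(iii)] There is a single convex compact set $K\subset\R^d$ such that
$$\Ld_T^*(K,Z)\ge c\,\frac{d\ln T}{\ln\ln T}\,\V_T(K,Z)>0\quad\text{for infinitely many }T.$$
\end{itemize}
\end{thm}

The first lemma reduces the proof to the case of one regularizer.

\begin{lem}\label{lem:time}
If $0\in Z$ and $T\ge2n$, then $\Ld_T^*(K,Z)\ge\Ld_n(K,Z)/2$.
\end{lem}
\begin{proof}
Let $w^{(t)}$ be the leader map used in round $t$, and let $\overline w$ be the average of $w^{(n)},\dots,w^{(T)}$. Fix $z_1,\dots,z_n\in Z$. For $\kappa=0,\dots,T-1$ put $\kappa$ zeros in front of this sequence, and truncate it or pad it with zeros to length $T$. The regrets on these $T$ sequences sum to
$$\sum_{t=1}^T\Bigl(H(x_{t\wedge n})-\sum_{k=1}^{t\wedge n}\langle w^{(t)}(x_{k-1}),z_k\rangle\Bigr),\qquad t\wedge n=\min\{t,n\}.$$
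Each summand is non-negative by \eqref{2.3}. Those with $t\ge n$ add up to $T-n+1\ge T/2$ times the regret of $\overline w$ on $z_1,\dots,z_n$. So one of the delayed sequences produces at least half of this regret.
\end{proof}

We now construct the games. Put $p=\lfloor(d-1)/2\rfloor$ and label the coordinates by $0,\pm1,\dots,\pm p$, with one spare coordinate if $d$ is even. Coordinates are written as superscripts, $e_k$ are the basis vectors, and $\mathsf S$ is the probability simplex. Let
$$a_i(x)=x^i+x^{-i},\qquad b_i(x)=x^i-x^{-i},\qquad i=1,\dots,p.$$
Fix an integer $J\ge1$ and put
$$N=pJ,\qquad\alpha=\frac{2^{-J}}{16p^2},\qquad\alpha_j=2^j\alpha .$$
The letter $r$ always denotes one of the $N$ pairs $(j,i)$ with $0\le j<J$, $1\le i\le p$.

Take a smooth function $\zeta:\R\to[0,1]$, equal to $1$ on $[-1/4,1]$ and vanishing outside $[-1/2,3/2]$. Put $\sigma_r=(p+i-1)\alpha_j$ and
$$\chi_r(m)=\zeta\Bigl(\frac{1-m^0-\sigma_r}{\alpha_j}\Bigr)\,\zeta\Bigl(\frac{a_i(m)}{\alpha_j}-1\Bigr).$$
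Say that $r$ is \emph{near} $m$ if $(1-m^0-\sigma_r)/\alpha_j\in[-3/4,7/4]$. In this case $(1-m^0)/\alpha_j\in[p-3/4,2p+3/4]$. This leaves at most four values of $j$, and each of them allows at most three values of $i$. Thus at most $12$ indices are near any given point.

For $u\in[1,\infty]$ define
\begin{equation}\label{2.4}
f_u(m)=|m|^2+\varepsilon\sum_r\chi_r(m)\sqrt{\frac{b_i(m)^2}{\alpha_j}+\frac1u},\qquad m\in\mathsf S .
\end{equation}
Let $u<\infty$. On $\mathsf S$ the square root in \eqref{2.4} and the norm of its gradient are at most $\sqrt{2/\alpha}$. Its second derivative with respect to $b_i$ lies in $[0,\sqrt u/\alpha_j]$. Moreover, $|\nabla\chi_r|\le C/\alpha$ and $\|\nabla^2\chi_r\|\le C/\alpha^2$. Hence the terms of $\nabla^2f_u$ containing derivatives of the $\chi_r$ have total norm at most $C_0\varepsilon\alpha^{-5/2}$, where $C_0\ge1$ is absolute. We set
$$\varepsilon=\alpha^{5/2}/C_0 .$$
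Then for $m\in\mathsf S$ and $v\in\R^d$
\begin{equation}\label{2.5}
|v|^2\le\langle\nabla^2f_u(m)v,v\rangle\le3|v|^2+\varepsilon\sqrt u\sum_r\chi_r(m)\frac{b_i(v)^2}{\alpha_j}.
\end{equation}

The same estimates bound $f_u$ and $\nabla f_u$ on $\mathsf S$ by an absolute constant. So every tangent of $f_u$ can be written on $\mathsf S$ as $m\mapsto\langle w,m\rangle$ with $w\in[-C_1,C_1]^d$, where $C_1$ is absolute. For $\tau\in[1,\infty]$ put
$$K_\tau=\{w\in[-C_1,C_1]^d:\ \langle w,m\rangle\le f_\tau(m)\text{ for all }m\in\mathsf S\}.$$
By the convexity of $f_\tau$, and by passing to the limit if $\tau=\infty$, the support function of $K_\tau$ on $\R_+^d$ is
$$H_\tau(x)=|x|_1\,f_\tau(x/|x|_1).$$

The function $f_\tau$ has $N$ ridges. The next lemma shows that the minimax regret does not feel their number. Its proof is a verification argument, in which the Hessian of a smooth majorant is tested against the covariances available to the adversary (cf. \cite{Rok17,KKW20}).

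\begin{lem}\label{lem:V}
For all $T\ge1$ and $\tau\in[1,\infty]$
$$\V_T(K_\tau,Z)\le\sum_{t=1}^T\beta_t,\qquad\beta_t=C\,\frac{1+\varepsilon\sqrt{t\wedge\tau}}{t}.$$
\end{lem}
\begin{proof}
By \eqref{2.2} we may replace $Z$ by $\mathsf S$. Put $P_0=0$ and $P_t(x)=tf_{t\wedge\tau}(x/t)$ for $x\in t\mathsf S$. These functions are convex, and $P_T\ge H_\tau$, since $f_u$ is non-increasing in $u$.

Fix $t\ge 1$, $x\in(t-1)\mathsf S$ and $m\in\mathsf S$. Let $z=e_k$ with probability $m^k$. We claim that
\begin{equation}\label{2.6}
\mathsf EP_t(x+z)\le P_{t-1}(x)+H_\tau(m)+\beta_t .
\end{equation}
Put $u=t\wedge\tau$ and $q=(x+m)/t$. The left inequality \eqref{2.5} and the monotonicity in $u$ give
\begin{equation}\label{2.7}
tf_u(q)\le P_{t-1}(x)+f_u(m)-\tfrac12|m-q|^2 .
\end{equation}
For $t=1$ this is trivial. For $t>1$ the gain from strong convexity is $\frac{t}{2(t-1)}|m-q|^2$. Furthermore,
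\begin{equation}\label{2.8}
f_u(m)\le H_\tau(m)+12\,\varepsilon\sqrt u/t,
\end{equation}
because either $u=\tau$, or $u=t$ and $\sqrt u/t=1/\sqrt u$.

Next we show that
\begin{equation}\label{2.9}
t\,\mathsf Ef_u\Bigl(q+\frac{z-m}t\Bigr)-tf_u(q)\le\frac Ct+\frac{C\varepsilon\sqrt u}{t}\Bigl(1+\frac{|m-q|}{\alpha}\Bigr).
\end{equation}
Apply Taylor's formula at $q$. The linear term has zero mean. If $t<4/\alpha$, then $\varepsilon\sqrt u/\alpha\le2$, so the Hessian is bounded by an absolute constant and \eqref{2.9} follows. Let $t\ge4/\alpha$, and suppose that $\chi_r$ is nonzero at some point $q+\theta(e_k-m)/t$, $\theta\in[0,1]$. Then $r$ is near $q$ and $a_i(q)\le3\alpha_j$. There are at most $12$ such indices, and for each of them
$$\mathsf E\,b_i(z-m)^2\le\mathsf E\,b_i(z)^2=a_i(m)\le3\alpha_j+\sqrt2\,|m-q| .$$
Now \eqref{2.9} follows from the right inequality \eqref{2.5}.

Add \eqref{2.7}--\eqref{2.9}. Since $\varepsilon\le\alpha$ and $u\le t$, we have
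$$\frac{C\varepsilon\sqrt u}{\alpha t}|m-q|-\frac12|m-q|^2\le\frac{C^2\varepsilon^2u}{2\alpha^2t^2}\le\frac{C^2}{2t},$$
and \eqref{2.6} is proved.

Apply the minimax theorem to the function $\sum_km^kP_t(x+e_k)-\langle w,m\rangle$ on $K_\tau\times\mathsf S$. By \eqref{2.6} there is $w\in K_\tau$ such that
$$P_t(x+z)-\langle w,z\rangle\le P_{t-1}(x)+\beta_t$$
for every vertex $z$ of $\mathsf S$, and hence, by convexity, for every $z\in\mathsf S$. It remains to play this $w$ in round $t$ and sum over $t$.
\end{proof}

A regularized leader, in contrast, can be led along all the ridges in turn.

\begin{lem}\label{lem:L}
Let $n$ be an integer with $\alpha n\ge64N$, and let $\tau\ge16n/N$. If the support function $H$ of $K$ is such that $H-H_\tau$ is convex on $\R^d_+$, then
$$\Ld_{2n}(K,Z)\ge\varepsilon\sqrt{Nn}/128 .$$
\end{lem}
\begin{proof}
Assume that a leader map has worst-case regret $\Lambda<\varepsilon\sqrt{Nn}/128$ over $2n$ rounds. Normalize its potential by $\Phi(0)=0$. By \eqref{2.3},
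\begin{equation}\label{2.10}
H-\Lambda\le\Phi\le H\quad\text{on }2nZ .
\end{equation}
We construct a sequence on which the sum in \eqref{2.3} exceeds $\Lambda$.

Put $\bar e_i=(e_i+e_{-i})/2$ and $\hat e_i=(e_i-e_{-i})/2$, so that $e_{\pm i}=\bar e_i\pm\hat e_i$. Order the pairs $r=(j,i)$ lexicographically and define
$$y_r=ne_0+\alpha_jn\Bigl(2\sum_{1\le k<i}\bar e_k+\sum_{i\le k\le p}\bar e_k\Bigr),\qquad y_r^+=y_r+\alpha_jn\,\bar e_i .$$
If $r'$ follows $r$, then $y_{r'}=y_r^+$.

Fix $r$ and consider the points
$$y(A,B)=y_r+A\bar e_i+B\hat e_i,\qquad0\le A\le\alpha_jn,\quad|B|\le\alpha_jn .$$
They lie in $\R^d_+$ and have $\ell_1$ norm $\mu=n(1+s)$, where $s=\sigma_r+A/n\le2p\alpha_j$. In particular, $\mu\le17n/16$ and $s^2\le\alpha_j/4$. For $m=y(A,B)/\mu$ we get
$$s-s^2\le1-m^0\le s,\qquad\alpha_j+A/n-s^2\le a_i(m)\le\alpha_j+A/n,$$
so $\chi_r(m)=1$. Neither $\mu$ nor any of the cutoffs depends on $B$. It follows from \eqref{2.4} that
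\begin{equation}\label{2.11}
B\mapsto H(y(A,B))-\varepsilon\sqrt{B^2/\alpha_j+\mu^2/\tau}\quad\text{is convex}.
\end{equation}

Put $W=\lceil\sqrt{\alpha_jNn}\,\rceil$ and $M=\lfloor\alpha_jn/4\rfloor$. The assumptions give
$$W\le2\sqrt{\alpha_jNn}\le\frac{\alpha_jn}4,\qquad M\ge\frac{\alpha_jn}8,\qquad\frac{\mu}{\sqrt\tau}\le\frac{\sqrt{Nn}}2\le\frac W{2\sqrt{\alpha_j}} .$$
Let $\varphi_A(B)=\Phi(y(A,B))$. From \eqref{2.10} and \eqref{2.11} we obtain
$$\varphi_A(W)-2\varphi_A(0)+\varphi_A(-W)\ge2\varepsilon\Bigl(\frac W{\sqrt{\alpha_j}}-\frac\mu{\sqrt\tau}\Bigr)-2\Lambda\ge\frac{\varepsilon W}{2\sqrt{\alpha_j}} .$$
The left-hand side equals $\sum(W-|B|)\,g(A,B)$, where the sum is over integers $|B|<W$ and
$$g(A,B)=\varphi_A(B+1)-2\varphi_A(B)+\varphi_A(B-1)\ge0 .$$
Thus $\sum_{|B|<W}g(A,B)\ge\varepsilon/(2\sqrt{\alpha_j})$ for every $A$. By averaging, there is an integer $B$ with $|B|<W$ such that
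\begin{equation}\label{2.12}
\sum_{l=0}^{M-1}g(W+2l+1,B)\ge\frac{M\varepsilon}{4W\sqrt{\alpha_j}}\ge\frac{\varepsilon}{64}\sqrt{\frac nN}.
\end{equation}

Any vector $v\in\R^d_+$ can be added to the current sum in $\lceil|v|_1\rceil$ rounds. Move in this way from $y_r$ to $y(W,B)$. At a point $y=y(W+2l,B)$, $0\le l<M$, we have
$$D_\Phi(y,e_i)+D_\Phi(y,e_{-i})=g(W+2l+1,B)+2D_\Phi(y,\bar e_i).$$
So one of the two terms on the left is at least $g(W+2l+1,B)/2$. Play the corresponding vector and then the other one. This leads to $y(W+2l+2,B)$. After $M$ such pairs move to $y_r^+$, which is possible since $\alpha_jn-W-2M\ge W>|B|$. By \eqref{2.12}, the passage from $y_r$ to $y_r^+$ contributes at least $\varepsilon\sqrt{n/N}/128$ to \eqref{2.3}.

Start with a move from $0$ to the first point $y_r$ and make all $N$ passages. This takes at most $17n/16+2N+1\le2n$ rounds, and the remaining rounds are filled with zeros. The regret is at least $\varepsilon\sqrt{Nn}/128>\Lambda$, a contradiction.
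\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Put $n=\lfloor T/4\rfloor$. Under the assumptions of Lemma \ref{lem:L}, Lemma \ref{lem:time} gives
\begin{equation}\label{2.13}
\Ld_T^*(K,Z)\ge\varepsilon\sqrt{Nn}/256 .
\end{equation}

(i) Fix $J$ and take $K=K_\infty$. By Lemma \ref{lem:V}, $\limsup\V_T/\sqrt T\le C\varepsilon$. By \eqref{2.13}, $\liminf\Ld_T^*/\sqrt T\ge\varepsilon\sqrt N/512$. It remains to choose $J$ large and rescale $K$.

(ii) Note that $\V_T>0$ whenever $H$ is not affine on $Z$: play one random vector $z$ with $\mathsf EH(z)>H(\mathsf Ez)$, followed by zeros. Since $\Ld_T^*\ge\V_T$, by decreasing $c$ we may assume that $T$ exceeds a large absolute constant. Take
$$J=\lfloor(\log_2T)/20\rfloor,\qquad\tau=16n/N,\qquad K=K_\tau .$$
From $d\le T^{1/40}$ we get $\alpha\ge T^{-1/10}/16$, $\varepsilon\ge cT^{-1/4}$ and $N\le T^{1/40}\ln T$. Hence $\alpha n\ge64N$ and $\varepsilon\sqrt{n/N}\ge T^{1/5}$. As $T/\tau\le N$, Lemma \ref{lem:V} yields
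\begin{equation}\label{2.14}
\V_T(K,Z)\le C\ln T+C\varepsilon\sqrt\tau\,(1+\ln N)\le C\varepsilon\sqrt{n/N}\,\ln N .
\end{equation}
By \eqref{2.13}, $\Ld_T^*/\V_T\ge cN/\ln N$. Finally, $cd\ln T\le N\le d\ln T$.

(iii) We choose horizons $T_1<T_2<\cdots$ recursively. Let $K^{(k)}$ be the set constructed in (ii) for $T_k$, and put
$$\theta_1=1,\qquad\theta_{k+1}=\theta_k/T_k,\qquad K=\sum_{k\ge1}\theta_kK^{(k)} .$$
This Minkowski sum is convex and compact. Adding up optimal strategies, we get $\V_T(K,Z)\le\sum_k\theta_k\V_T(K^{(k)},Z)$.

For each fixed $l$ we have $\V_T(K^{(l)},Z)=O(\ln T)$ by Lemma \ref{lem:V}. So $T_k$ can be taken so large that at $T=T_k$ the terms with $l<k$ sum to at most $\theta_kT_k^{1/5}$. Since $\V_T(K^{(l)},Z)\le2C_1T$, the terms with $l>k$ sum to at most $4C_1\theta_k$. Therefore at $T=T_k$ the set $K/\theta_k$ satisfies the final bound of \eqref{2.14}, with a larger constant. It also satisfies \eqref{2.13}, because its support function is that of $K^{(k)}$ plus a convex function. It remains to note that $\ln(d\ln T_k)\le2\ln\ln T_k$ for large $k$.
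\end{proof}

\begin{rem}
Only the asymmetry of $Z$ matters: in Theorem \ref{th:1} the set $K$ can be taken centrally symmetric. Translate $K$ into $\R_+^d$ and replace it by $\conv(K\cup-K)$. On $\R^d_+$ this changes $H$ by a linear function. The minimax regret does not increase, and Lemma \ref{lem:L} still applies.
\end{rem}

\begin{rem}
The theorem covers dual averaging, or lazy mirror descent, with any prescribed step sizes. It also covers the expected regret of follow-the-perturbed-leader with any prescribed noise distributions, since the expected action is then a leader map \cite{ALST14}. It does not cover regularizers which depend arbitrarily on the observed sequence, as these can imitate every strategy.
\end{rem}

\section{A matching upper bound}\label{sec:3}
We obtain a regularizer for an arbitrary game from its value function. This function is averaged over dilations and then smoothed by a uniform perturbation, as in \cite{KV05}.

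\begin{thm}\label{th:2}
Let $K,Z\subset\R^d$ be nonempty convex compact sets and $T\ge\max\{16,d^2\}$. There is a bounded convex regularizer $\psi$ on $K$ for which the regret of FTRL over $T$ rounds is at most
$$C\,\frac{d\ln T}{\ln\ln T}\,\V_T(K,Z).$$
\end{thm}

By \eqref{2.2} we may assume that $0\in Z$. Projecting $K$ onto the linear span of $Z$, we may also assume that $Z$ has nonempty interior. Write $V=\V_T(K,Z)$.

The recursion \eqref{2.1} gives $U_n\le U_{n+1}$ and, by induction, $U_n(y+y')\le H(y)+U_n(y')$. So $H\le U_n\le H+V$ for $n\le T$. It also gives
$$\mathsf EU_n(y+z)\le U_{n+1}(y)+H(\mathsf Ez)$$
for any random vector $z$ with values in $Z$. Iterating, for i.i.d. vectors $z_t\in Z$ we get
\begin{equation}\label{3.1}
\mathsf EH(z_1+\dots+z_n)-nH(\mathsf Ez_1)\le V,\qquad n\le T.
\end{equation}
Averaging over $n$, we see that the convex function $\Phi=T^{-1}\sum_{n=0}^{T-1}U_n$ satisfies
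\begin{equation}\label{3.2}
H\le\Phi\le H+V,\qquad\mathsf E\Phi(y+z)\le\Phi(y)+H(\mathsf Ez)+V/T .
\end{equation}

For $h\ge1$ put $\Phi_h(y)=h\Phi(y/h)$. Then $H\le\Phi_h\le H+hV$. Consider the normalized second differences
$$\Gamma_h(y,z)=h^{-2}\bigl[\Phi_h(y)-2\Phi_h(y+hz/2)+\Phi_h(y+hz)\bigr]\ge0 .$$
The bound in the next lemma does not depend on the number of dilations. This is the source of the factor $1/\ln\ln T$.

\begin{lem}\label{lem:curv}
Let $z\in Z$, $k>0$, $s\ge0$ and $y\in kz+sZ$. Then for every $\ell\ge1$
$$\sum_{j=0}^{\ell-1}\Gamma_{2^j}(y,z)\le\frac{2V}k\Bigl(1+\frac{k+s}T\Bigr).$$
\end{lem}
\begin{proof}
Write $y=kz+sz'$ with $z'\in Z$. Take $w\in\partial\Phi(y)$ and put
$$D(v)=\Phi(y+v)-\Phi(y)-\langle w,v\rangle\ge0 .$$
Apply \eqref{3.2} to the random vector equal to $z$ with probability $k/(k+s)$ and to $z'$ otherwise. Its mean is $y/(k+s)$, so
$$kD(z)+sD(z')\le H(y)-\langle w,y\rangle+(k+s)V/T .$$
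Let $F=\Phi-H$. The inequality $\Phi(y/2)\ge\Phi(y)-\langle w,y\rangle/2$ can be rewritten as
$$H(y)-\langle w,y\rangle\le2\bigl(F(y/2)-F(y)\bigr).$$
Since $\Gamma_1(y,z)=D(z)-2D(z/2)\le D(z)$, we obtain
$$k\,\Gamma_1(y,z)\le2\bigl(F(y/2)-F(y)\bigr)+(k+s)V/T .$$
Use this with $y/h$, $k/h$, $s/h$ in place of $y$, $k$, $s$. As $\Gamma_h(y,z)=h^{-1}\Gamma_1(y/h,z)$, the result is
$$k\,\Gamma_h(y,z)\le2\Bigl(F\Bigl(\frac y{2h}\Bigr)-F\Bigl(\frac yh\Bigr)\Bigr)+\frac{(k+s)V}{hT}.$$
Sum over $h=1,2,\dots,2^{\ell-1}$. The first terms telescope, and $0\le F\le V$.
\end{proof}

To pass from differences to derivatives, fix $y$, $z$ and put $\varphi_h(a)=\Phi_h(y+az)$. Its second derivative $\varphi_h''$ is a non-negative measure. The number $h^2\Gamma_h(y+az,z)$ is the integral, with respect to this measure, of the tent function of height $h/2$ on $[a,a+h]$. The tent has area $h^2/4$, so by Fubini's theorem
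\begin{equation}\label{3.3}
\varphi_h''([a_1,a_2])\le4\int_{a_1-h}^{a_2}\Gamma_h(y+az,z)\,da .
\end{equation}

Lemma \ref{lem:curv} is useful when $k$ is not small, which we will ensure by adding fictitious rounds. The next lemma bounds their cost.

\begin{lem}\label{lem:defect}
For $x\in TZ$ and $z\in Z$
$$H(x)+H(z)-H(x+z)\le CV\ln\ln T .$$
\end{lem}
\begin{proof}
Put $\eta(a)=H(x+az)$ and $S(A)=(\eta(2A)-\eta(A))/A$. Let $I=\lfloor\log_2T\rfloor$ and $A=2^i$, $1\le i\le I$. For $h=2^j$, $0\le j<i$, use the inequalities $0\le\Phi_h-H\le hV$ and \eqref{3.3} with $y=x$:
$$S(2A)-S(A)\le\varphi_h''([A,4A])+\frac{2hV}A\le4\int_{A/2}^{4A}\Gamma_h(x+az,z)\,da+\frac{2hV}A .$$
Sum over $j$ and apply Lemma \ref{lem:curv} with $k=a\le4T$ and $s=T$. We get $i\,(S(2^{i+1})-S(2^i))\le CV$. Therefore
\begin{equation}\label{3.4}
S(2^{I+1})-S(2)\le CV\sum_{i=1}^I\frac1i\le CV\ln\ln T .
\end{equation}

For $A=2^{I+1}$ we have $x/A\in Z$. By convexity, and by \eqref{3.1} with $n=1$ and $z_1$ uniform on $\{x/A,z\}$,
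\begin{equation}\label{3.5}
S(A)\ge\frac{\eta(A)-\eta(0)}A=H(x/A+z)-H(x/A)\ge H(z)-2V .
\end{equation}

Finally, apply \eqref{3.1} with $n=T$ to the vectors $(x/T+\nu_tz)/2$, where $\nu_t$ are independent Bernoulli variables with mean $1/T$. For $\nu=\nu_1+\dots+\nu_T$ this gives $\mathsf E\eta(\nu)-\eta(1)\le2V$. The function
$$\widetilde\eta(a)=\eta(a)-\eta(0)-a(\eta(1)-\eta(0))$$
is non-negative on the integers, and $\mathsf E\widetilde\eta(\nu)\le2V$. Since $\mathsf P(\nu=4)\ge c$, we have $\widetilde\eta(4)\le CV$. Thus
\begin{equation}\label{3.6}
S(2)=\eta(1)-\eta(0)+\frac{\widetilde\eta(4)-\widetilde\eta(2)}2\le H(x+z)-H(x)+CV .
\end{equation}
The lemma follows from \eqref{3.4}--\eqref{3.6}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
The centroid $z_*$ of a convex body $Z\subset\R^d$ satisfies $z_*-Z\subset d(Z-z_*)$ (see \cite{BF34}). So for $v=(d+1)z_*$ we have
\begin{equation}\label{3.7}
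v-Z\subset dZ .
\end{equation}
Put $\ell=\lceil\frac12\log_2\ln T\rceil$ and $\lambda=2^\ell\le2\sqrt{\ln T}$. Let $\xi$ be uniformly distributed on $Q=(\lambda+1)v+\lambda dZ$, and define
$$\Psi(x)=\frac1\ell\sum_{j=0}^{\ell-1}\mathsf E\,\Phi_{2^j}(x+\xi).$$
The function $\Psi$ is convex and differentiable, and $\Psi-H$ is bounded. Hence its conjugate $\psi$ is bounded on $K$ and infinite elsewhere, and $\nabla\Psi$ is the leader map of $\psi$. We estimate the two parts of \eqref{2.3} for the potential $\Psi$.

We have $Q\subset MZ$ with $M=5\lambda d$. Apply Lemma \ref{lem:defect} to $x_T/M$ and $\xi/M$. By the homogeneity of $H$,
\begin{align}
H(x_T)-\Psi(x_T)+\Psi(0)&\le\mathsf E\bigl[H(x_T)-H(x_T+\xi)+H(\xi)\bigr]+\lambda V\notag\\
&\le C\lambda dV\ln\ln T .\label{3.8}
\end{align}

Next consider a round with $z=z_t\ne0$, and put $Q'=Q+[-\lambda z,z]$. Since $0\in Z$,
\begin{equation}\label{3.9}
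Q'\subset(\lambda+1)v-\lambda z+\lambda(d+2)Z,\qquad\frac{\vol Q'}{\vol Q}\le\Bigl(1+\frac2d\Bigr)^d\le e^2 .
\end{equation}
For any convex function $\varphi$ on the line,
$$\int_{a_1}^{a_2}\bigl[\varphi(a+1)-\varphi(a)-\varphi'(a)\bigr]\,da\le\frac12\,\varphi''([a_1,a_2+1]).$$
Combine this inequality with \eqref{3.3} on each chord of $x_{t-1}+Q$ parallel to $z$, and integrate over the chords. As $2^j\le\lambda$, we get
\begin{equation}\label{3.10}
D_\Psi(x_{t-1},z)\le\frac2{\ell\vol Q}\int_{Q'}\sum_{j=0}^{\ell-1}\Gamma_{2^j}(x_{t-1}+y,z)\,dy .
\end{equation}

To apply Lemma \ref{lem:curv}, introduce the symmetric convex bodies
$$E_0=Z-Z,\qquad E_t=E_{t-1}+[-z_t,z_t].$$
Let $k_t$ be the largest number with $k_tz_t\in E_{t-1}$. Note that $k_t\ge1$. By \eqref{3.7},
$$v+x_{t-1}+E_{t-1}\subset(d+1+2T)Z,\qquad\lambda(v-z)\in\lambda dZ .$$
Put $k=k_t\wedge T$, so that $-kz\in E_{t-1}$. Together with \eqref{3.9}, these inclusions show that
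$$x_{t-1}+Q'\subset kz+sZ,\qquad s=d+1+2T+2\lambda(d+1).$$
Here $s\le CT$, because $d^2\le T$. Now \eqref{3.10} and Lemma \ref{lem:curv} give
\begin{equation}\label{3.11}
D_\Psi(x_{t-1},z_t)\le\frac{CV}\ell\Bigl(\frac1{k_t}+\frac1T\Bigr).
\end{equation}

The sum of $1/k_t$ is estimated by a volume analogue of the elliptical potential argument (cf. \cite[Chapter 11]{CL06}). Let $\pi$ be the $(d-1)$-dimensional volume of the projection of $E_{t-1}$ onto $z_t^\perp$. Then $\vol E_t=\vol E_{t-1}+2|z_t|\pi$. By symmetry, the longest chord of $E_{t-1}$ parallel to $z_t$ has length $2k_t|z_t|$, so $\vol E_{t-1}\le2k_t|z_t|\pi$. It follows that
$$\vol E_t\ge(1+1/k_t)\vol E_{t-1}\ge2^{1/k_t}\vol E_{t-1}.$$
Since $E_T\subset(T+1)E_0$, we conclude that
\begin{equation}\label{3.12}
\sum_{t:\,z_t\ne0}\frac1{k_t}\le d\log_2(T+1).
\end{equation}

Rounds with $z_t=0$ contribute nothing to \eqref{2.3}. By \eqref{3.8}, \eqref{3.11} and \eqref{3.12}, the regret is at most
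\[
CdV\Bigl(\sqrt{\ln T}\,\ln\ln T+\frac{\ln T}{\ell}\Bigr)\le C\,\frac{d\ln T}{\ln\ln T}\,V .\qedhere
\]
\end{proof}

If $T\ge2^{d+1}$, then $\ln(d\ln T)\le C\ln\ln T$. Hence Theorem \ref{th:1}(ii) and Theorem \ref{th:2} imply \eqref{1.3}, both for $\Ld_T$ and for $\Ld_T^*$. The finitely many pairs $(d,T)$ with $2^{d+1}\le T<d^{40}$ are covered by the trivial bound $\rho\ge1$.

For $d^{40}\le T<2^{d+1}$ our bounds differ by a factor of order $\ln(d\ln T)/\ln\ln T$. In particular, the exact order of $\rho(d,T)$ for horizons polynomial in $d$ remains to be found.

\end{document}
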